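\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\bs}{\beta_\star}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\GAIN}{\mathrm{GAIN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sigm}{sigmoid}
\DeclareMathOperator{\Cov}{Cov}
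\newenvironment{hyps}{\begin{enumerate}[nosep,label=(\roman*),font=\bfseries]}{\end{enumerate}}
\newenvironment{claims}{\begin{enumerate}[nosep,label=(\alph*),font=\bfseries]}{\end{enumerate}}

\title{Personalization Collapse in Latent Similarity Gaussian Processes:\\
A Sharp Threshold for the Global ELBO Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yacoby et al.\ showed that mean-field variational inference (MFVI) charges a Latent Similarity Gaussian Process a penalty that is zero only when all patients are pooled. They conjectured that on weak data the optimum itself pools them. We determine when this happens, for $N$ patients with binary outcomes and an input kernel of rank $d$. We prove: (1) if the cohort carries less than $\frac d4\log N$ nats of heterogeneity, every global maximizer of the mean-field bound has \emph{exactly} collapsed trend similarity, and the constant $d/4$ is sharp; (2) with $N^{o(1)}$ inducing points, the structured bound proposed as a remedy has the same threshold, below which its trend dissimilarity is at most $N^{-1+o(1)}$; and (3) this logarithmic price is paid neither by the exact evidence nor by the variational family that conditions the codes on the inducing values. The amplitude channel escapes it even under MFVI.
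\end{abstract}

\section{Introduction}

A forecasting model for a cohort must decide how much its patients differ. The Latent Similarity Gaussian Process (LSGP) of Yacoby et al.~\cite{yacoby} makes this decision through kernel hyperparameters, which move it between a \emph{nomothetic} (pooled) and an \emph{idiographic} (per-patient) model. They are fitted by maximizing an evidence lower bound (ELBO). The main theorem of~\cite{yacoby}, their Thm.~2, states that the gap between the structured and mean-field bounds is zero exactly at nomothetic kernels. It leaves three questions open.

\textbf{A penalty that vanishes at collapse need not cause collapse.}
A ridge penalty vanishes only at the origin, yet ridge estimates are almost never zero. To locate the maximizer, one must weigh the penalty against the gain in fit, over all kernels at once. That the maximizer collapses under weak signal is stated in~\cite[Sec.~4]{yacoby} as a conjecture.

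\textbf{Collapse is a defect of the approximation only if exact inference avoids it.}
Pooling is appropriate when differences between patients cannot be detected. A case against MFVI needs cohorts on which it pools and the exact evidence does not.

\textbf{Closing the gap between two bounds need not remove a bias they share.}
The structured bound fitted in~\cite{yacoby} lets the inducing values depend on the patient codes, but it still treats the codes as independent of one another.

\textbf{Contributions.} We answer these questions for large cohorts in terms of one number, the \emph{signal} $\Delta$. To leading order, it is the total log-likelihood lost by the best model with a collapsed trend channel (Def.~\ref{def:signal}).

\textbf{(A) Exact Collapse of the Global Maximizer, with a Sharp Constant.}
Below $\Delta=\frac d4\log N$, every mean-field maximizer has all-ones trend similarity (Thm.~\ref{thm:mf}). With constant amplitudes it is therefore nomothetic, as conjectured. Above this level, on cohorts that vary along one direction, no maximizer collapses. The theorem covers every correlation function and warp, any number of learned inducing points, any code posterior, and both the Bernoulli bound and the P\'olya-Gamma bound with code-dependent auxiliary factors. Hypotheses (i), (ii), (iii) and (v) of~\cite[Thm.~2]{yacoby} are not needed. In exchange we assume a sampling model for the cohort and a finite-rank input kernel.

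\textbf{(B) The Structured Remedy Has the Same Threshold.}
Any variational family with independent codes and moderate code--function dependence pays $\frac d2\log(Nu)$ nats to express trend dissimilarity $u$. This includes the structured family of~\cite{yacoby} (Thm.~\ref{thm:st}).

\textbf{(C) What Escapes the Threshold.}
The exact evidence pays no such price, and neither does the family $q(U)\prod_nq(z_n\mid U)$ (Thm.~\ref{thm:ev}). No objective pays it for the amplitude channel (Prop.~\ref{prop:zero}), so the two channels behave differently.

\textbf{Impact Relative to Related Work.}
The results bear on two areas (details in Apx.~\ref{apx:related}).
\emph{(i)~Variational Theory:} Exact pruning thresholds are known for bilinear Gaussian models, which can be solved in closed form~\cite{nakajima11,nakajima13}. Logarithmic expansions of the ELBO are known for finite mixtures~\cite{watanabe,kariya,wang}. We obtain exact collapse and a sharp constant for a non-conjugate model, uniformly over an infinite-dimensional class of kernels.
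\emph{(ii)~Latent-Variable GPs:} Two recent papers couple codes and inducing values in opposite orders~\cite{yacoby,tretiakov}. We prove that the two orders differ in the weakest heterogeneity they can detect.

\section{MODEL CLASS}\label{sec:model}

\textbf{Notation.}
Survey $i$ has features $x_i\in\R^d$ and a label $y_i\in\{0,1\}$. We write $i\in n$ if it belongs to patient $n\le N$. Let $p_n(b)$ be the probability of patient $n$'s labels under logistic regression with coefficient $b\in\R^d$, and let $\ell_n=\log p_n$. For a law $G$ on $\R^d$, put $p_n(G)=\int p_n\,dG$. We drop the index $n$ for a generic patient. The symbol $\E_z$ averages over the code prior $p(z)=\cN(0,\Id_{D_z})$.

\textbf{Model.}
We study the LSGP with mean $x^\intercal m$ and Similarity Kernel $x^\intercal\Lambda x'\,\sigma(z)\sigma(z')\,\zeta(z,z')$. Equivalently, the codes $z_n\sim p(z)$ are independent, and
\begin{equation}
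y_i\sim\mathrm{Bernoulli}\big(\sigm(x_i^\intercal\beta(z_n))\big)\quad(i\in n),\qquad \beta(z)=m+\sigma(z)\gamma(z),
\end{equation}
where $\gamma$ is a centered Gaussian process with $\Cov(\gamma(z),\gamma(z'))=\zeta(z,z')\Lambda$. The personalized models fitted in~\cite{yacoby} have linear input kernels. Other kernels of rank $d$ are covered by taking $x$ to be a feature vector, and a constant feature supplies an intercept.

\textbf{The Hyperparameters.}
As in~\cite[Def.~1]{yacoby}, the trend channel is $\zeta(z,z')=\rho(S(\varphi(z)-\varphi(z')))\in[0,1]$. Here $\rho$ is continuous, positive-definite and equal to $1$ only at the origin, $S$ is diagonal and non-negative, and $\varphi$ is a continuous, injective, order-preserving warp. We optimize $\theta=(m,\Lambda,\sigma,\zeta)$ over a product set $\Theta$, in which:
\begin{claims}
\item $(m,\Lambda)$ ranges over a compact set with $\Lambda\succ0$;
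\item $\sigma$ ranges over any class of continuous functions that contains $\sigma\equiv1$ and has values in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$;
\item $\zeta$ ranges over any class of trend channels that contains the unwarped RBF kernels for all $S\ge0$, for instance the class of all trend channels.
\end{claims}

\textbf{Quantifying Collapse.}
The \emph{trend dissimilarity} of a kernel is
\[
u=u(\theta):=1-\E_z\E_{z'}\,\zeta(z,z')\in[0,1].
\]
By continuity, $u=0$ if and only if $\zeta\equiv1$. This is equivalent to $S=0$, because a continuous injection cannot map $\R^{D_z}$ into a hyperplane. Let $\Theta_0=\{\theta\in\Theta:S=0\}$. If the amplitudes are constant functions, $\Theta_0$ is the set of nomothetic models.

\textbf{The Cohort.} The following is assumed throughout, as $N\to\infty$.

\begin{assumption}\label{asm}
Patients are independent and identically distributed, and:
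\begin{hyps}
\item A patient's design (the number of surveys and their features) is bounded and has a fixed law. There are $c>0$ and a law $\nu$ with $\int xx^\intercal d\nu\succ0$ such that
$\Pr(\text{there are at least two surveys and }(x_1,x_2)\in\cdot\,)\ge c\,\nu\otimes\nu$.
\item A patient's labels follow logistic regression with a personal coefficient $b\sim G_N$, drawn independently of the design. The law $G_N$ has a fixed mean $\bs$, and its total variance $\tau=\E|b-\bs|^2$ satisfies $N\tau^2=O(\log N)$.
\end{hyps}
\end{assumption}

Condition (i) holds for two or more i.i.d.\ surveys with features of full rank, and it permits dependence between surveys. Condition (ii) places us in the window where the transition occurs. We call the cohort \emph{one-factor} if $b=\bs+\sqrt\tau\,\xi v_\star$, where $v_\star$ is a fixed unit vector and $\xi$ has a fixed law with mean $0$, variance $1$ and $\E|\xi|^3<\infty$.

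\begin{definition}\label{def:signal}
Let $s_G=p(G)/p(\bs)-1$, and let $\|\cdot\|$ be the $L^2$ norm under the law of a patient with $b=\bs$. Let $\mathcal G_0$ be the set of laws of $m+\sigma(z)\gamma$ under $z\sim p(z)$, for admissible $(m,\sigma)$ and $\gamma\in\R^d$. The \emph{signal} is
\[
\Delta:=\tfrac12\inf_{G\in\mathcal G_0}D(G)^2,\qquad\text{where } D(G):=\sqrt N\,\|s_G-s_{G_N}\|.
\]
\end{definition}

Our error terms are measured by $\lambda:=1+\sqrt N\tau=O(\sqrt{\log N})$.

\begin{proposition}[Proof in Apx.~\ref{apx:lik}]\label{prop:signal}
Always $\Delta=O(N\tau^2)$. For a one-factor cohort and constant amplitudes, $\Delta\asymp N\tau^2$.
\end{proposition}

\section{APPROXIMATE INFERENCE}\label{sec:inf}

\textbf{Four Objectives.}
Let $Z=(z_1,\dots,z_N)$, and let $U$ be the inducing values at a finite set $W$ of at most $M$ locations with nonsingular Gram matrix. The budget $M\in[2d,\infty]$ may depend on $N$. A variational law $q(U,Z)$, extended by drawing $\beta$ from its prior given $U$, has the bound
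\begin{equation}\label{eq:elbo}
\sum_n\E_q\,\ell_n(\beta(z_n))-\KL[q(U,Z)\,\|\,p(U)p(Z)].
\end{equation}
We take its supremum over $W$ and over one of three families:
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Objective & Family & Form of the factors\\
\midrule
$\cL_\MF(\theta)$, mean-field & $q(U)\,q(Z)$ & $q(U)$ Gaussian\\
$\cL_\ST(\theta)$, structured~\cite{yacoby} & $q(U\mid Z)\prod_nq(z_n)$ & $q(U\mid Z)$ Gaussian\\
$\cL_\RV(\theta)$, reversed~\cite{hoffman,tretiakov} & $q(U)\prod_nq(z_n\mid U)$ & $q(U)$ Gaussian\\
\bottomrule
\end{tabular}
\end{center}
The code factors are unrestricted. The fourth objective, $\cL_\EV(\theta)$, is the exact log marginal likelihood. We call a choice of $(\theta,W,q)$ a \emph{fit}, and its bound the \emph{value} of the fit.

\textbf{P\'olya-Gamma Bounds.}
For $\MF$ and $\ST$ one may replace \eqref{eq:elbo} by the smaller P\'olya-Gamma bound~\cite{polson,yacoby}, with the auxiliary factor $q(\Omega\mid Z)$ optimized. Every result below holds for both versions. Since the optimal mean-field $q(Z)$ is a product, $\cL_\ST$ and $\cL_\RV$ both lie between $\cL_\MF$ and $\cL_\EV$.

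\textbf{The Collapsed Baseline.}
For each objective, put
\[
\cL^0_*=\sup_{\theta\in\Theta_0}\cL_*(\theta),\qquad \GAIN_*(\theta)=\cL_*(\theta)-\cL_*^0 .
\]
Let $B=\sum_n\ell_n(\bs)+\frac N2\|s_{G_N}\|^2$, which does not depend on $\Theta$. On $\Theta_0$ the objectives agree.

\begin{proposition}[Proof in Apx.~\ref{apx:zero}]\label{prop:zero}
For all four objectives, $\cL_*^0=B-\Delta-\frac d2\log N+O_P(\lambda)$.
\end{proposition}

\section{PERSONALIZATION COLLAPSE}\label{sec:collapse}

We now locate the global maximizers. Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$. ``With high probability'' means with probability tending to one.

\textbf{The Mean-Field Optimum Collapses Exactly.}

\begin{theorem}[Proof in Apx.~\ref{apx:mf}]\label{thm:mf}
\textbf{Suppose} Asm.~\ref{asm} holds. \textbf{Then}:
\begin{claims}
\item If $\Delta\le(1-\varepsilon)\frac d4\log N$, there is a constant $C$ such that, with high probability,
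\begin{equation}\label{eq:main}
\GAIN_\MF(\theta)\le-e^{-C\sqrt{\log N}}\,\min\{1,\,Nu(\theta)\}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Hence every global maximizer of $\cL_\MF$ has $S=0$.
\item If the cohort is one-factor and $\Delta\ge(1+\varepsilon)\frac d4\log N$, then with high probability an RBF kernel has $\GAIN_\MF\ge\frac{\varepsilon d}5\log N$. Hence no global maximizer has $S=0$.
\end{claims}
\end{theorem}

Part (b) uses only $2d$ inducing points and a diagonal Gaussian $q(Z)$. When amplitudes are constant, the optimal nomothetic fits have $q(Z)=p(Z)$ and a code-independent $q(\Omega)$. Part (a) then passes to every smaller family that contains these fits. This includes diagonal Gaussian $q(Z)$, and the fully factorized family $q(U)q(Z)q(\Omega)$ of~\cite[Thm.~2]{yacoby}.

\textbf{Where $d/4$ Comes From.}
Near $S=0$, a smooth kernel gives $\beta(z)\approx\beta_0+\sqrt u\,z\,\gamma_1$, where the slope $\gamma_1\in\R^d$ has prior variance of order one. Independent codes force the variance of $\gamma_1$ down to about $1/(Nu)$, at a cost of $\frac d2\log(Nu)$ nats. Fitting the heterogeneity requires $u$ to be at least about $N^{-1/2}$. The next theorem shows that conditioning $U$ on $Z$ does not lower this cost.

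\textbf{The Structured Bound Has the Same Threshold.}

\begin{theorem}[Proof in Apx.~\ref{apx:st}]\label{thm:st}
\textbf{Suppose} Asm.~\ref{asm} holds and $M=N^{o(1)}$, for example $M$ is fixed. \textbf{Then}:
\begin{claims}
\item Uniformly over $\theta\in\Theta$, with $\log^+=\max\{\log,0\}$,
\[
\GAIN_\ST(\theta)\le\Delta\cdot\mathbf 1\{u>N^{-1/2-\delta}\}-\tfrac d2\log^+(Nu)+o_P(\log N).
\]
\item If $\Delta\le(1-\varepsilon)\frac d4\log N$, then with high probability every global maximizer of $\cL_\ST$ has $u\le N^{-1+\delta}$.
\item For a one-factor cohort, $\sup_\Theta\GAIN_\ST$ and $\sup_\Theta\GAIN_\MF$ both equal $(\Delta-\frac d4\log N)_++o_P(\log N)$.
\end{claims}
\end{theorem}

\textbf{Exact Inference and the Reversed Family Pay No Logarithm.}

\begin{theorem}[Proof in Apx.~\ref{apx:zero}]\label{thm:ev}
\textbf{Suppose} Asm.~\ref{asm} holds, the cohort is one-factor, and $*\in\{\RV,\EV\}$. \textbf{Then}:
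\begin{claims}
\item $\sup_\Theta\GAIN_*\ge\Delta-O_P(\lambda)$, while $\GAIN_*\le O_P(\lambda)$ uniformly on $\{u\le N^{-1/2-\delta}\}$.
\item If $\Delta/\lambda\to\infty$, then with high probability every global maximizer of $\cL_*$ has $u>N^{-1/2-\delta}$. For constant amplitudes this condition is equivalent to $\Delta\to\infty$.
\end{claims}
\end{theorem}

\section{RESULTS: COMPARING THE OBJECTIVES}\label{sec:results}

\textbf{Result \ref{sec:results}.1: There Is a Window in Which Collapse Is Caused by the Approximation.}
Take constant amplitudes and a one-factor cohort with $\Delta\to\infty$ and $\Delta\le(1-\varepsilon)\frac d4\log N$. On the same data, the global maximizers satisfy:
\begin{center}
\begin{tabular}{@{}cccc@{}}
\toprule
Mean-field & Structured & Reversed & Exact evidence\\
\midrule
$u=0$ & $u\le N^{-1+\delta}$ & $u>N^{-1/2-\delta}$ & $u>N^{-1/2-\delta}$\\
\bottomrule
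\end{tabular}
\end{center}
By Prop.~\ref{prop:signal}, the first two objectives need a between-patient variance of order $\sqrt{\log N/N}$ to personalize. The last two need only $\tau\gg N^{-1/2}$.

\textbf{Result \ref{sec:results}.2: The Amplitude Channel Survives in This Window.}
The conjecture of~\cite{yacoby} has both channels collapsing together. They need not. Allow all continuous amplitudes with values in $[\frac12,2]$. Take a one-factor cohort with $v_\star=(\bs-m)/|\bs-m|$ for some admissible $m\neq\bs$, and let $N\tau^2\to\infty$ arbitrarily slowly. Choose $\gamma=\bs-m$ and $\sigma(z)=1+\sqrt\tau z^{(1)}/|\bs-m|$, clipped to $[\frac12,2]$, where $z^{(1)}$ is the first coordinate. The resulting law matches the first two moments of $G_N$ up to $O(\tau^{3/2})$, so Taylor expansion gives $\Delta=O(N\tau^3)=o(1)$. By Thm.~\ref{thm:mf}(a), every mean-field maximizer has $S=0$. Now apply Prop.~\ref{prop:zero} to this amplitude class and to its constant members. By Prop.~\ref{prop:signal}, the optimum exceeds every nomothetic fit by order $N\tau^2$. Thus MFVI discards the trend channel and keeps a non-constant amplitude.

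\section{LIMITATIONS \& FUTURE WORK}

\textbf{Scope.}
Our results are asymptotic, with fixed $d$, boundedly many surveys per patient and hyperparameters restricted as in Sec.~\ref{sec:model}. The zero-gap characterization in~\cite{yacoby} holds for every dataset and input kernel, so it is not a special case of ours. We study global optima, and we do not analyze the iterates of an optimizer.

\textbf{Finite Cohorts.}
Thm.~\ref{thm:st} compares the two bounds up to $o_P(\log N)$. It is compatible with the advantage of the structured bound seen in~\cite{yacoby}, where $M$ is comparable to $N$ or larger. We do not treat $\cL_\ST$ with polynomially many inducing points.

\textbf{Several Factors.}
The collapse statements hold for every $G_N$ in Asm.~\ref{asm}. Sharpness is proved for one-factor cohorts, and other cohorts may need a stronger signal.

\appendix
\section*{APPENDIX}

\section{RELATED WORK}\label{apx:related}

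\textbf{Pruning by Variational Bayes.}
Turner and Sahani~\cite{turner} observed that variational learning favors parameters at which the bound is tight, and that a more structured approximation need not be less biased. The closest analogue of Thm.~\ref{thm:mf} is the work of Nakajima et al.~\cite{nakajima11,nakajima13}. They solve Gaussian matrix factorization in closed form and find that weak components are set exactly to zero. They also show that this pruning is not unique to the fully factorized method~\cite{nakajima11}, which is a precedent for Thm.~\ref{thm:st}. No closed form is available for the LSGP, so we compare each fit directly with a collapsed one.

\textbf{Variational Free Energies of Mixtures.}
Logarithmic expansions of the ELBO appear in~\cite{watanabe,wang}. Kariya and Watanabe~\cite{kariya} use one to test homogeneity in a two-component normal mixture. These works fix the prior. Here the prior is optimized and can approach the pooled model continuously, so an expansion with an additive error cannot show that $S=0$. This is why the bound \eqref{eq:main} must be proportional to $u$ near zero.

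\textbf{Structured Inference.}
The reversed family is due to Hoffman and Blei~\cite{hoffman}. Tretiakov et al.~\cite{tretiakov} apply it to latent-variable GPs, choosing that order of conditioning for computational reasons. Thms.~\ref{thm:st} and~\ref{thm:ev} supply a statistical reason.

\textbf{Borrowed Techniques.}
Lemma~\ref{lem:lik} follows the normalized-score analysis of mixture likelihoods~\cite{gassiat,azais}. The scale $N^{-1/4}$ for the spread of a mixing law is classical~\cite{chen}. Lemma~\ref{lem:conc} adapts Zhang's change-of-measure proof of Hellinger concentration~\cite{zhang}, with the variational codes in the role of the data.

\section{THEORY FOR THE MODEL}

\textbf{Conventions.}
Constants $c,C>0$ may change from line to line, and so may the constant in
\[
\iota:=\exp(C\sqrt{\log N})=N^{o(1)}.
\]
Constants and error terms never depend on the fit. Statements about the data hold with high probability, simultaneously for all fits. Let $P$ be the prior law of the path $\beta(\cdot)$, and let $G_\beta$ be the law of $\beta(z)$ under $z\sim p(z)$. With $L(G):=\sum_n\log p_n(G)$, we have $\cL_\EV=\log\E_P\,e^{L(G_\beta)}$.

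We use the Donsker--Varadhan inequality, $\E_QX\le\KL[Q\|P]+\log\E_Pe^X$. For an event $A$ it gives
\begin{equation}\label{eq:event}
Q(A)\log(1/P(A))\le\KL[Q\|P]+\log2 .
\end{equation}
If $X$ is the squared norm of a centered Gaussian element of a Hilbert space under $P$, then diagonalization and Jensen's inequality give
\begin{equation}\label{eq:quad}
\E_P\,e^{X/(4\E_PX)}\le\sqrt2,\qquad\text{hence}\qquad \E_QX\le4(1+\KL[Q\|P])\,\E_PX .
\end{equation}

\subsection{The Likelihood of an Arbitrary Mixing Law}\label{apx:lik}

Put $\chi(b)=(b-\bs)\mathbf 1\{|b-\bs|\le1\}$ and $\psi(b)=\min\{|b-\bs|^2,1\}$, and let
\[
\varrho(G)=\Big|\int\chi\,dG\Big|+\int\psi\,dG .
\]
Since $G_N$ has mean $\bs$, we have $\varrho(G_N)\le2\tau$.

\begin{lemma}\label{lem:lik}
There is a random variable $\omega=O_P(1)$ such that, for all laws $G$ on $\R^d$:
\begin{claims}
\item $c\varrho(G)\le\|s_G\|\le\|s_G\|_\infty\le C\varrho(G)$. In particular $\sqrt N\varrho(G)\le C(D(G)+\lambda)$.
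\item If $D(G)\le N^{1/10}$, then $|L(G)-B+\frac12D(G)^2|\le\omega\,(\lambda+D(G))$.
\item $L(G)\le B-cD(G)^2+O_P(\lambda)$.
\end{claims}
\end{lemma}

\begin{proof}
\textbf{Part (a).} The function $p(b)$ has bounded derivatives, and $p(\bs)\ge c$. Hence
\begin{equation}\label{eq:decomp}
p(b)/p(\bs)-1=\nabla\ell(\bs)^\intercal\chi(b)+\psi(b)f_b
\end{equation}
with $f_b$ uniformly bounded. This gives the upper bound.

For the lower bound, let $w_b(x)=x\,(\sigm(x^\intercal b)-\sigm(x^\intercal\bs))$ and $\Upsilon(G)=\int|\int w_b\,d\nu|^2\,dG(b)$. For a patient with at least two surveys, put
\[
T=x_1^\intercal x_2\,(y_1-\sigm(x_1^\intercal\bs))(y_2-\sigm(x_2^\intercal\bs)).
\]
Under $b=\bs$, the mean of $s_GT$ given the design is $\int w_b(x_1)^\intercal w_b(x_2)\,dG(b)$. Its integral against $\nu\otimes\nu$ is $\Upsilon(G)$. So Asm.~\ref{asm}(i) yields
\begin{equation}\label{eq:ups}
|\Upsilon(G)-\Upsilon(G')|\le C\|s_G-s_{G'}\| .
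\end{equation}
The map $b\mapsto\int w_b\,d\nu$ is the gradient of a convex function that is minimized at $\bs$, with positive-definite Hessian there. Its squared norm is therefore at least $c\psi(b)$. Taking $G'$ to be the point mass at $\bs$ gives $\int\psi\,dG\le C\|s_G\|$. The Fisher information at $\bs$ is positive definite, so \eqref{eq:decomp} now gives $|\int\chi\,dG|\le C\|s_G\|$.

\textbf{Parts (b) and (c).} By \eqref{eq:decomp}, $s_G/\varrho(G)$ lies in the closed symmetric convex hull of
\[
\mathcal F=\{f_b:b\neq\bs\}\cup\{e^\intercal\nabla\ell(\bs):|e|=1\}.
\]
This bounded class has polynomial $L^2$ covering numbers, uniformly over probability measures. Indeed, for $b=\bs+te$ with $t\le1$ and $|e|=1$, the Taylor remainder $f_b$ is Lipschitz in $(t,e)$. For $t>1$, $f_b+1$ is a fixed bounded function times a product of boundedly many sigmoids of linear functions, and these form VC-subgraph classes. Dudley's entropy bound gives $\mathcal F$ Rademacher complexity $O(N^{-1/2})$ under every law~\cite[Secs.~2.6, 2.14]{vw}. The same bound holds for its hull and, by contraction~\cite[Thm.~4.12]{lt}, for squares of members of the hull.

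The true patient law has density $1+s_{G_N}=1+O(\tau)$ relative to the law with $b=\bs$, under which $s_G$ has mean zero. Write $\varrho=\varrho(G)$, and let $s_{G,n}$ be the value of $s_G$ at patient $n$. Symmetrization gives an $\omega=O_P(1)$ with
\[
\Big|\sum_ns_{G,n}-N\langle s_G,s_{G_N}\rangle\Big|\le\omega\sqrt N\varrho,\qquad
\Big|\sum_ns_{G,n}^2-N\|s_G\|^2\Big|\le(\omega\sqrt N+CN\tau)\varrho^2
\]
for all $G$. If $D(G)\le N^{1/10}$, then $\varrho\le CN^{-2/5}$ and $N\varrho^3=o(1)$. The expansion $\log(1+s)=s-s^2/2+O(|s|^3)$ gives (b) after enlarging $\omega$, and (b) implies (c) in this range. If $D(G)>N^{1/10}$, then $\sqrt N\varrho\ge cD(G)$. Since $\log(1+s)\le s-cs^2$ for $-1<s\le C$,
\[
L(G)-\sum_n\ell_n(\bs)\le(C\lambda+\omega)\sqrt N\varrho-cN\varrho^2\le-cD(G)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:signal}]
The point mass at $\bs$ lies in $\mathcal G_0$, so $\Delta\le\frac N2\|s_{G_N}\|^2\le CN\tau^2$. For constant amplitudes, every $G\in\mathcal G_0$ is a point mass at some $b$. If $\|s_G-s_{G_N}\|\le\tau$, then $|b-\bs|\le C\tau$ by Lemma~\ref{lem:lik}(a), so $\Upsilon(G)\le C\tau^2$. A one-factor cohort has $\Upsilon(G_N)\ge c\tau$. Hence \eqref{eq:ups} gives $\|s_G-s_{G_N}\|\ge c\tau$.
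\end{proof}

\subsection{Nearly Collapsed Kernels Cannot Fit the Signal}

\begin{lemma}\label{lem:near}
Suppose $u\le N^{-1/2-\delta}$, and write $\bar\beta=\E_z\beta(z)$. There is a set $A$ of paths, with $P(A^c)\le2e^{-cN^{\delta/2}}$, on which
\begin{equation}\label{eq:near}
L(G_\beta)\le B-\Delta-c\big(N\psi(\bar\beta)-C\lambda^2\big)_++O_P(\lambda).
\end{equation}
Moreover, $\cL_\EV(\theta)\le B-\Delta-\frac d2\log N+O_P(\lambda)$.
\end{lemma}

\begin{proof}
The variable $h=\E_z|\gamma(z)-\E_z\gamma|^2$ has prior mean $u\tr\Lambda$. Let $A=\{h\le N^{-1/2-\delta/2}\}$, so that \eqref{eq:quad} bounds $P(A^c)$. Fix a path in $A$, and write $\varrho,D$ for the values at $G_\beta$. If $\varrho\ge\frac14$, then $D\ge c\sqrt N$, and \eqref{eq:near} follows from Lemma~\ref{lem:lik}(c). So assume $\varrho<\frac14$.

Put $\bar\gamma=\E_z[\sigma\gamma]/\E_z\sigma$ and $\beta'(z)=m+\sigma(z)\bar\gamma$. Then $G_{\beta'}\in\mathcal G_0$, $\E_z\beta'=\bar\beta$ and $\E_z|\gamma-\bar\gamma|^2\le Ch$. Some $z$ has both $|\beta(z)-\bs|\le1$ and $|\gamma(z)-\bar\gamma|\le1$, so $|\bar\gamma|\le C$. Thus $|\beta(z)-\bs|^2\le C+C|\gamma(z)-\bar\gamma|^2$ for all $z$. Using this where $|\beta(z)-\bs|>1$ gives
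\[
\E_z|\beta-\bs|^2\le C(\varrho+h),\qquad \sqrt N|\bar\beta-\bs|\le C\sqrt N(\varrho+h)\le C(D+\lambda).
\]
Next, $|p(\beta)-p(\beta')-\nabla p(\bs)^\intercal(\beta-\beta')|\le C(|\beta-\bs|+|\beta-\beta'|)|\beta-\beta'|$ at each $z$, and the linear term averages to zero. Hence $\|s_{G_\beta}-s_{G_{\beta'}}\|\le C\sqrt{(\varrho+h)h}$.

Let $C_1$ be a large constant. If $D>C_1\lambda$, then Lemma~\ref{lem:lik}(c) and $\Delta\le C\lambda^2$ give $L(G_\beta)\le B-\Delta-cD^2+O_P(\lambda)$, while $N\psi(\bar\beta)\le CD^2$. If $D\le C_1\lambda$, then $\|s_{G_\beta}-s_{G_{\beta'}}\|=o(N^{-1/2})$, so $D\ge\sqrt{2\Delta}-1$. Lemma~\ref{lem:lik}(b) then gives $L(G_\beta)\le B-\Delta+O_P(\lambda)$, while $N\psi(\bar\beta)\le C\lambda^2$. This proves \eqref{eq:near}.

Under $P$, $\bar\beta$ is Gaussian with covariance $\E_z\E_{z'}[\sigma(z)\sigma(z')\zeta(z,z')]\Lambda\succeq c\Id$, so its density is bounded. By \eqref{eq:near}, the set $A$ contributes at most $(\lambda/\sqrt N)^de^{B-\Delta+O_P(\lambda)}$ to $\E_Pe^{L(G_\beta)}$. By Lemma~\ref{lem:lik}(c), $A^c$ contributes at most $P(A^c)e^{B+O_P(\lambda)}$, which is negligible in comparison.
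\end{proof}

\section{THEORY FOR APPROXIMATE INFERENCE}

\subsection{The Bounds in Terms of Moments}

Suppose $\beta(z_n)\sim\cN(\mu,V)$ given the codes. Patient $n$ then contributes $\ell_n(\mu)-J_n(\mu,V)$ to the bound, where $J_n(\mu,V)=\sum_{i\in n}g(x_i^\intercal\mu,x_i^\intercal Vx_i)$ and
\[
g(f,v)=\begin{cases}
\E_{t\sim\cN(f,v)}\log(1+e^t)-\log(1+e^f)&\text{(Bernoulli)},\\[2pt]
\log\cosh\big(\tfrac12\sqrt{f^2+v}\big)-\log\cosh\big(\tfrac12f\big)&\text{(P\'olya-Gamma)}.
\end{cases}
\]
The second line is the closed-form bound of~\cite{yacoby} at its optimal tilt $\sqrt{f^2+v}$. Note that $J_n$ does not depend on the labels. In both cases $g$ has bounded derivatives of orders one to three on $\{v\ge0\}$, and
\begin{equation}\label{eq:g}
0\le g\le\min\{\sqrt v,\,v/8\},\qquad \tfrac18e^{-|f|-\sqrt v}\le\partial_vg\le\tfrac18 .
\end{equation}
In the first case, use $\partial_vg=\frac12\E\sigm'(t)$, the bound $\sigm'(t)\ge e^{-|t|}/4$ and Jensen's inequality. In the second, use $\partial_vg=\tanh(t/2)/(4t)\ge\frac12\sigm'(t)$ at $t=\sqrt{f^2+v}$, and differentiate $\log\cosh(t/2)=\sum_{j\ge1}\log(1+t^2/(\pi^2(2j-1)^2))$ term by term.

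For a mean-field fit, let $\Phi(z)=(\mu(z),V(z))$ be the variational mean and covariance of $\beta(z)$. The optimal $q(Z)$ is a product, and it gives the value
\begin{equation}\label{eq:mfvalue}
\sum_n\log\E_z\big[p_n(\mu(z))\,e^{-J_n(\Phi(z))}\big]-\KL[q(U)\|p(U)].
\end{equation}

\begin{lemma}\label{lem:unif}
With high probability:
\begin{claims}
\item $\frac1N\sum_ix_ix_i^\intercal\succeq c\Id$.
\item $\frac1N\sum_n\big(\sqrt{p_n(b)}-\sqrt{p_n(b')}\big)^2\ge e^{-CR}|b-b'|^2$ whenever $|b|,|b'|\le R$ and $1\le R\le\log N$.
\item On $\{|\mu|+\tr V\le N,\ V\succeq0\}$, the first and second derivatives of
$F_\star(\mu,V)=\sum_ne^{-J_n(\mu,V)}\big(p_n(\mu)/p_n(\bs)-1\big)$ are $O(\sqrt{N\log N})$.
\end{claims}
\end{lemma}

\begin{proof}
Consider an i.i.d.\ average of bounded terms that are Lipschitz in a parameter of fixed dimension and size $O(N)$. By Hoeffding's inequality on an $N^{-1}$-net, it is uniformly within $O(\sqrt{\log N/N})$ of its mean. That mean is within $O(\tau)$ of the mean under $b=\bs$. This gives (a). It also gives (c), because under $b=\bs$ each summand of $F_\star$ has mean zero for every $(\mu,V)$.

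For (b), apply the same argument to the square of $\int_0^1e^\intercal\nabla\ell_n(b'+t(b-b'))\,dt$, where $|e|=1$. This integral is $\sum_{i\in n}y_ie^\intercal x_i$ plus a function of the design, so its mean square is at least $c$. Thus $\frac1N\sum_n(\ell_n(b)-\ell_n(b'))^2\ge c|b-b'|^2$. Finally, $p_n\ge e^{-CR}$ on the ball of radius $R$.
\end{proof}

\subsection{The Price of Independent Codes}

Consider a fit with $q(Z)=\prod_nq_n(z_n)$. Let $Q$ be the marginal variational law of the path $\beta$, and put
\[
\cK=\KL[Q\|P]=\KL[q(U)\|p(U)],\qquad \cI=\KL[q(U,Z)\|q(U)q(Z)].
\]
The path determines $U$ and is independent of $Z$ given $U$. So $\cI$ is also the mutual information between $\beta$ and $Z$. Fix $C_0$ with $C_0\log N\ge\Delta+2d\log N$, and call the fit \emph{competitive} if its value is at least $B-C_0\log N$. For functions $\pi=(\pi_n)$ of the code that do not depend on the path, define
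\[
e_\pi(z)=\frac1N\sum_n\E_Q\big(\sqrt{p_n(\beta(z))}-\pi_n(z)\big)^2 .
\]
The first lemma shows that independent codes force $Q$ to concentrate. The second bounds the cost of that concentration.

\begin{lemma}\label{lem:conc}
For a competitive fit with independent codes:
\begin{claims}
\item The value is at most $\E_QL(G_\beta)-\cK$. Moreover, $\cK$, $N\E_Q\varrho(G_\beta)^2$ and $\sup_z\E_Q|\beta(z)|^2$ are at most $C\log N$.
\item There is a $\pi$ with $\E_ze_\pi(z)\le C(\cI+\log N)/N$.
\end{claims}
\end{lemma}

\begin{proof}
Let $h_n=dq_n/dp$ and $X_n=\log\frac{p_n(\beta(z_n))}{p_n(G_\beta)\,h_n(z_n)}$. The divergence in \eqref{eq:elbo} equals $\cI+\cK+\sum_n\KL[q_n\|p]$. So the value is at most
\begin{equation}\label{eq:split}
\E_QL(G_\beta)+\E_q\sum_nX_n-\cI-\cK .
\end{equation}
For each path, apply Donsker--Varadhan to $q(Z\mid\beta)$ against the product $q(Z)$. For $\alpha>0$ this gives
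\[
\alpha\,\E_q\sum_nX_n\le\cI+\E_Q\sum_n\log\E_{z_n\sim q_n}e^{\alpha X_n}.
\]
At $\alpha=1$ each inner expectation is at most $1$, which proves the first claim of (a). The rest of (a) follows from Lemma~\ref{lem:lik}(a,c) and \eqref{eq:quad}.

At $\alpha=\frac12$ the inner expectation is $1-\frac12\mathsf H_n^2$, where $\mathsf H_n^2=\E_z\big(\sqrt{h_n(z)}-\sqrt{p_n(\beta(z))/p_n(G_\beta)}\big)^2$. Hence $\E_q\sum_nX_n\le2\cI-\E_Q\sum_n\mathsf H_n^2$. Substituting in \eqref{eq:split} and using competitiveness gives $\E_Q\sum_n\mathsf H_n^2\le\cI+C\log N$. Take $\pi_n=\sqrt{p_n(\bs)h_n}$. Then
\[
\E_z\big(\sqrt{p_n(\beta(z))}-\pi_n(z)\big)^2\le2\mathsf H_n^2+2\big(\sqrt{p_n(G_\beta)}-\sqrt{p_n(\bs)}\big)^2\le2\mathsf H_n^2+C\varrho(G_\beta)^2,
\]
and (b) follows from (a).
\end{proof}

For an \emph{anchor} code $z_0$, put $\eta(z)=1-\zeta(z,z_0)$ and $u_0=\E_z\eta(z)$. Since $\E_P|\gamma(z)-\gamma(z_0)|^2=2\eta(z)\tr\Lambda$ and the mean minimizes squared distance, we have $u_0\ge u/2$.

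\begin{lemma}\label{lem:price}
Let $\kappa=N^{-1+o(1)}$ be a fixed sequence. Suppose a competitive fit with independent codes has $e_\pi(z_0)\le\kappa$ and $\E_ze_\pi(z)\le\kappa$ for some $\pi$ and $z_0$. Then
\[
\cK\ge\tfrac d2\log N+\tfrac d2\log^+(Nu_0)-o(\log N).
\]
\end{lemma}

\begin{proof}
For a code $z$ and $t>0$, let
\[
E(z,t)=\Big\{b:\ |b|\le(\log N)^{3/4},\ \ \frac1N\sum_n\big(\sqrt{p_n(b)}-\pi_n(z)\big)^2\le t\log N\Big\}.
\]
By Lemma~\ref{lem:unif}(b), this set has diameter at most $N^{o(1)}\sqrt t$, and hence volume at most $N^{o(1)}t^{d/2}$. If $e_\pi(z)\le t$, then Markov's inequality and Lemma~\ref{lem:conc}(a) give $Q(\beta(z)\in E(z,t))=1-o(1)$.

The event $\{\beta(z_0)\in E(z_0,\kappa)\}$ has prior probability at most $N^{-d/2+o(1)}$. So \eqref{eq:event} proves the lemma when $Nu_0\le1$.

Now let $Nu_0>1$. Because $\E_ze_\pi\le\E_z[\kappa\eta/u_0]$, some code $z'$ has $\eta(z')>0$ and $e_\pi(z')\le t:=\kappa\eta(z')/u_0$. Since $\zeta\in[0,1]$, we have $1-\zeta(z',z_0)^2\ge\eta(z')$. The prior density of $(\beta(z_0),\beta(z'))$ is therefore at most $C\eta(z')^{-d/2}$, and
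\[
P\big(\beta(z_0)\in E(z_0,\kappa),\ \beta(z')\in E(z',t)\big)\le N^{o(1)}\Big(\frac{\kappa t}{\eta(z')}\Big)^{d/2}=N^{-d/2+o(1)}(Nu_0)^{-d/2}.
\]
This event has $Q$-probability $1-o(1)$, so \eqref{eq:event} applies again.
\end{proof}

\subsection{Fits That Capture the Signal}

\begin{lemma}\label{lem:build}
Let the cohort be one-factor. Let $\theta_N$ have any admissible $(m,\Lambda)$, amplitude $\sigma\equiv1$, and the RBF trend channel with $S=\mathrm{diag}(N^{-1/4},0,\dots,0)$. Then
\[
\cL_\MF(\theta_N)\ge B-\tfrac{3d}4\log N-O_P(\lambda),\qquad \cL_\RV(\theta_N)\ge B-\tfrac d2\log N-O_P(\lambda).
\]
Both bounds hold with $2d$ inducing points and diagonal Gaussian code factors.
\end{lemma}

\begin{proof}
Leave the unused code coordinates at their prior, and treat $z$ as a scalar. Put $r=N^{-1/4}$ and $\kappa=r^2+r\sqrt\tau$, so that $N\kappa^2\le C\lambda$ and $\tau^{3/2}\le C\kappa$.

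\textbf{Part 1: Inducing points.} Pair a basis of $\R^d$ with each of the codes $0$ and $1$. Then $U$ is an invertible linear image of
\[
\gamma_0=\gamma(0),\qquad\gamma_1=\big(\gamma(1)-e^{-r^2/2}\gamma(0)\big)/\sqrt{1-e^{-r^2}},
\]
which are independent $\cN(0,\Lambda)$ vectors under $P$. The mean-square derivative $\gamma''$ has covariance $3r^4\Lambda$. So $\gamma(z)-\gamma(0)-z(\gamma(1)-\gamma(0))$ has $L^2(P)$ norm $O(r^2(1+z^2))$, and so does $\gamma(z)-\gamma_0-rz\gamma_1$. Write $\gamma(z)=\alpha_0(z)\gamma_0+\alpha_1(z)\gamma_1+\gamma_\perp(z)$, with $\gamma_\perp$ independent of $U$. Orthogonality gives
\begin{equation}\label{eq:rbf}
(\alpha_0(z)-1)^2+(\alpha_1(z)-rz)^2+\E|\gamma_\perp(z)|^2\le C(1+z^2)^2/N .
\end{equation}

\textbf{Part 2: Code factors.} Let $1\le t\le\log N$ and $|w|\le t$. Suppose that
\begin{equation}\label{eq:shape}
|\mu(z)-\bs-z(\sqrt\tau v_\star+rw)|\le C\kappa t(1+z^2),\qquad\tr V(z)\le C(1+z^4)/N .
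\end{equation}
We claim that there are Gaussian $q_n$ with
\begin{equation}\label{eq:claim}
\sum_n\Big(\E_{q_n}\big[\ell_n(\mu(z))-J_n(\mu(z),V(z))\big]-\KL[q_n\|p]\Big)\ge B-C\lambda t^6-O_P(\lambda).
\end{equation}
Let $G$ be the law of $\mu(z)$ under the code prior. By Taylor expansion, $s_G$ and $s_{G_N}$ are both within $C\kappa t^3$ of $\tau v_\star^\intercal\nabla^2p(\bs)v_\star/(2p(\bs))$. Hence $D(G)^2\le C\lambda t^6$, and Lemma~\ref{lem:lik}(b) gives $L(G)\ge B-C\lambda t^6-O_P(\lambda)$.

Let $T_n$ be the second-order Taylor polynomial at $0$ of $z\mapsto\ell_n(\bs+z(\sqrt\tau v_\star+rw))$. Take $q_n\propto p\,e^{T_n}$, a Gaussian with mean $o(1)$ and variance $1-o(1)$. The remainder $R_n=\ell_n(\mu(z))-T_n(z)$ satisfies both $|R_n|\le C\kappa t^3(1+|z|^3)$ and $|R_n|\le o(1)(1+z^2)$. Therefore
\[
\log p_n(G)-\E_{q_n}\ell_n(\mu(z))+\KL[q_n\|p]=\log\E_{q_n}e^{R_n}-\E_{q_n}R_n\le\E_{q_n}R_n^2e^{|R_n|}\le C\kappa^2t^6 .
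\]
Also $\E_{q_n}J_n\le C/N$ by \eqref{eq:g}. Summing over $n$ proves \eqref{eq:claim}.

\textbf{Part 3: The mean-field fit.} Take $\gamma_0\sim\cN(\bs-m,\Id/N)$ and $\gamma_1\sim\cN(\sqrt\tau v_\star/r,\Id/\sqrt N)$, independently. Since $\tau/r^2\le\lambda$, the divergence from the prior is $\frac{3d}4\log N+O(\lambda)$. By \eqref{eq:rbf}, the moments of $\beta(z)$ satisfy \eqref{eq:shape} with $w=0$ and $t=1$. Apply \eqref{eq:claim}.

\textbf{Part 4: The reversed fit.} Take $\gamma_0=\bs-m+w_0/\sqrt N$ and $\gamma_1=\sqrt\tau v_\star/r+w$, where $w_0,w$ are independent standard normal vectors. The divergence is now $\frac d2\log N+O(\lambda)$. Put $t=1+|w_0|+|w|$. If $t\le\log N$, the moments of $\beta(z)$ given $U$ satisfy \eqref{eq:shape}, and we use the $q_n$ of Part~2 as $q(z_n\mid U)$. Otherwise we use the prior, for which the left side of \eqref{eq:claim} is at least $-CN\lambda t$. By Gaussian tails and $|B|\le CN$, this second case changes the average by $o(1)$. Averaging over $U$ and using $\E t^6\le C$ completes the proof.
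\end{proof}

\section{THEORY FOR PERSONALIZATION COLLAPSE}

\subsection{Proof That the Baselines Agree and the Evidence Personalizes}\label{apx:zero}

\begin{proof}[Proof of Prop.~\ref{prop:zero}]
Lemma~\ref{lem:near} gives the upper bound for $\cL^0_\EV$, so it suffices to bound $\cL^0_\MF$ from below. When $S=0$, the process $\gamma$ is a single $\cN(0,\Lambda)$ vector. With $d$ inducing points, any nondegenerate Gaussian law can be placed on it.

Choose $G\in\mathcal G_0$, the law of $m+\sigma(z)\bar\gamma$, with $D(G)^2\le2\Delta+1$. Then $\varrho(G)=o(1)$, which forces $|\bar\gamma|\le C$. Take $\gamma\sim\cN(\bar\gamma,\Id/N)$. Then $J_n\le C/N$, so \eqref{eq:mfvalue} is at least $L(G)-\frac d2\log N-C$. Now apply Lemma~\ref{lem:lik}(b).
\end{proof}

In particular, a fit that is not competitive has value below $\cL_*^0-d\log N$.

\begin{proof}[Proof of Thm.~\ref{thm:ev}]
Part (a) follows from Prop.~\ref{prop:zero}, Lemmas~\ref{lem:near} and~\ref{lem:build}, and $\cL_\RV\le\cL_\EV$. Part (b) follows from (a) and Prop.~\ref{prop:signal}.
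\end{proof}

\subsection{Proof That the Mean-Field Optimum Collapses Exactly}\label{apx:mf}

\begin{proof}[Proof of Thm.~\ref{thm:mf}]
Lemma~\ref{lem:build} and Prop.~\ref{prop:zero} give $\GAIN_\MF(\theta_N)\ge\Delta-\frac d4\log N-O_P(\lambda)$, which proves (b).

For (a), it suffices to treat a competitive fit with $u>0$ and optimal $q(Z)$. We show that its value $\mathcal V$ is at most $\cL^0_\MF-\min\{1,Nu\}/\iota$. Parts 1 and 2 show that the fit is concentrated, and dispose of kernels far from collapse. Parts 3--6 compare each remaining fit with a collapsed one.

The law $Q$ is Gaussian. Write $\mu^\gamma(z),V^\gamma(z)$ for the moments of $\gamma(z)$, so that $\mu=m+\sigma\mu^\gamma$ and $V=\sigma^2V^\gamma$. Put $\Phi_\star=(\bs,0)$.

\textbf{Part 1: The fit is concentrated.} We claim that
\begin{equation}\label{eq:apriori}
\sup_z\big(|\mu|^2+\tr V\big)\le C\log N,\qquad\E_z\tr V\le\frac\iota N,\qquad|\E_z\mu-\bs|+\E_z|\mu-\bs|^2\le\frac\iota{\sqrt N}.
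\end{equation}
The first bound is in Lemma~\ref{lem:conc}(a).

For the second, take independent draws $b=\mu+V^{1/2}w$ and $b'=\mu+V^{1/2}w'$ of $\beta(z)$, with $w,w'$ standard normal. The left side of Lemma~\ref{lem:unif}(b) has mean at most $4e_\pi(z)$. Restricting to $|w|,|w'|\le1$, where we may take $R=C\sqrt{\log N}$, gives $\tr V(z)\le\iota e_\pi(z)$. Now use Lemma~\ref{lem:conc}(b) with $\cI=0$.

For the third, Gaussian tails make the event $|\beta(z)-\bs|>\log^2N$ negligible, so
\[
\E_Q\E_z|\beta-\bs|^2\le(\log N)^4\,\E_Q\varrho(G_\beta)+N^{-1}\le\iota/\sqrt N .
\]
Also $|\E_z\mu-\bs|\le\E_Q\varrho(G_\beta)+\E_Q\E_z|\beta-\bs|^2$.

\textbf{Part 2: An anchor of least variance.} Define
\[
t(\Phi)=\frac1N\sum_n\big(1-e^{-J_n(\Phi)}\big),\qquad
H(\Phi)=\partial_Vt(\Phi)=\frac1N\sum_ne^{-J_n(\Phi)}\sum_{i\in n}\partial_vg\;x_ix_i^\intercal .
\]
The matrix $H$ is bounded and Lipschitz in $\Phi$. By \eqref{eq:g} and Lemma~\ref{lem:unif}(a), $H_\star:=H(\Phi_\star)\succeq c\Id$, and $H\succeq\Id/\iota$ wherever $|\mu|^2+\tr V\le C\log N$. Choose the anchor $z_0$ so that
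\begin{equation}\label{eq:anchor}
\tr(H_\star V^\gamma(z_0))\le\inf_z\tr(H_\star V^\gamma(z))+u/N .
\end{equation}
By \eqref{eq:apriori}, $\tr V^\gamma(z_0)\le\iota/N$. With $\pi_n(z)=\sqrt{p_n(\mu(z))}$ we have $e_\pi\le C\tr V$, so Lemma~\ref{lem:price} applies at this anchor. Set $\delta=\varepsilon/4$. If $u_0>N^{-1/2-\delta}$, then Lemmas~\ref{lem:lik}(c), \ref{lem:conc}(a) and~\ref{lem:price} and Prop.~\ref{prop:zero} give
\[
\mathcal V-\cL^0_\MF\le\Delta-\tfrac d2(\tfrac12-\delta)\log N+o_P(\log N)\le-\tfrac{\varepsilon d}8\log N+o_P(\log N)\le-1,
\]
and we are done. Assume from now on that $a:=Nu_0\le N^{1/2-\delta}$.

\textbf{Part 3: A collapsed competitor.} Keep $(m,\Lambda,\sigma)$, set $S=0$, and take
\[
\gamma\sim\cN\big(\bar\gamma,V^\gamma(z_0)\big),\qquad\bar\gamma=\E_z[\sigma\mu^\gamma]/\E_z\sigma .
\]
Let $\mathcal V'\le\cL^0_\MF$ be the value \eqref{eq:mfvalue} of this fit, $\cK'$ its divergence term, and $\Phi'=(\mu',V')$ its moments. Then $\E_z\mu'=\E_z\mu$ and $\sup_z\tr V'\le\iota/N$. Let
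\[
k=\cK-\KL\big[\cN(\mu^\gamma(z_0),V^\gamma(z_0))\,\|\,\cN(0,\Lambda)\big]\in[0,C\log N]
\]
be the divergence that the original fit spends away from the anchor. All errors below are bounded by $\iota$ times
\[
\cE:=\sqrt N\,u_0+N^{1/4}\sqrt{ku_0}.
\]

Fix $z$ and put $\zeta=\zeta(z,z_0)$. If $\zeta<1$, write $\gamma(z)=\zeta\gamma(z_0)+\sqrt{1-\zeta^2}\,\Xi$. Under $P$, $\Xi\sim\cN(0,\Lambda)$ is independent of $\gamma(z_0)$. Under $Q$ and given $\gamma(z_0)$, it is Gaussian with some mean $\bar\Xi$ and a fixed covariance $\Gamma$. By the chain rule and data processing,
\[
\E_Q\,\KL[\cN(\bar\Xi,\Gamma)\,\|\,\cN(0,\Lambda)]\le k .
\]
Hence $\E_Q|\bar\Xi|^2\le Ck$ and $\Gamma\preceq C(1+k)\Id$, and $\Gamma\succeq c\Id$ if $k\le1$. In particular $|\E_Q\Xi|\le C\sqrt k$ and $\|\Cov_Q(\Xi,\gamma(z_0))\|\le\iota\sqrt{k/N}$. Now expand the mean and covariance of $\gamma(z)$, using $\eta\le1-\zeta^2\le2\eta$. With $\Pi(z)=\sigma(z)^2(1-\zeta^2)\Cov_Q(\Xi)$, we get
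\begin{gather}
|\mu^\gamma(z)-\mu^\gamma(z_0)|\le\iota\big(\eta+\sqrt{k\eta}\big),\label{eq:dmu}\\
V-V'=\Pi+R,\qquad0\preceq\Pi\preceq\iota\eta\Id,\qquad\|R\|\le\iota\big(\eta/N+\sqrt{k\eta/N}\big),\label{eq:dV}\\
\Pi\succeq c\eta\Id\quad\text{if }k\le1 .\label{eq:Pi}
\end{gather}
If $\zeta=1$, then $\gamma(z)=\gamma(z_0)$ almost surely, and these hold with $\Pi=R=0$.

Averaging \eqref{eq:dmu} gives $|\bar\gamma-\mu^\gamma(z_0)|\le\iota(u_0+\sqrt{ku_0})$. Therefore, with $\tilde\eta=\eta+u_0$,
\begin{equation}\label{eq:dPhi}
\cK'\le\cK-k+\iota\cE,\qquad|\Phi-\Phi'|\le\iota\big(\tilde\eta+\sqrt{k\tilde\eta}\big),\qquad\E_z|\Phi-\Phi'|^2\le\iota u_0 .
\end{equation}
Together with \eqref{eq:apriori}, this gives $\sup_z|\Phi'-\Phi_\star|\le\iota$ and $\E_z|\Phi'-\Phi_\star|^2\le\iota/\sqrt N$.

\textbf{Part 4: The labels contribute only an error term.} Let $A_n=\E_z[p_n(\mu')e^{-J_n(\Phi')}]$ and
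\[
F(\mu,V)=\sum_ne^{-J_n(\mu,V)}\big(p_n(\mu)/A_n-1\big).
\]
Subtract the two values \eqref{eq:mfvalue}, and apply $\log x\le x-1$ to each patient. This gives
\begin{equation}\label{eq:compare}
\mathcal V-\mathcal V'\le\E_z[F(\Phi)-F(\Phi')]-N\,\E_z[t(\Phi)-t(\Phi')]-k+\iota\cE .
\end{equation}
A Taylor expansion at $\bs$, with \eqref{eq:apriori} and the bounds on $\Phi'$, shows that $\max_n|A_n-p_n(\bs)|\le\iota/\sqrt N$. So by Lemma~\ref{lem:unif}(c), the first and second derivatives of $F$ are at most $\iota\sqrt N$. Subtract the linear term $\nabla F(\Phi_\star)\cdot(\Phi-\Phi')$, whose $\mu$-component averages to zero. We obtain
\[
\E_z[F(\Phi)-F(\Phi')]\le\iota\sqrt N\;\E_z\big[\|V-V'\|+|\Phi'-\Phi_\star|\,|\Phi-\Phi'|+|\Phi-\Phi'|^2\big].
\]
The first term in the bracket averages to at most $\iota(u_0+\sqrt{ku_0/N})$, and the third to at most $\iota u_0$. In the second, insert \eqref{eq:dPhi}. Use the uniform bound on $|\Phi'-\Phi_\star|$ against $\tilde\eta$, and Cauchy--Schwarz against $\sqrt{k\tilde\eta}$. The result is at most $\iota(u_0+N^{-1/4}\sqrt{ku_0})$. Hence $\E_z[F(\Phi)-F(\Phi')]\le\iota\cE$.

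\textbf{Part 5: The variance term favors the competitor.} Since $t(\mu,0)=0$, replacing $\mu'$ by $\mu$ in $t(\mu',V')$ changes it by at most $\iota|\mu-\mu'|/N$. Hence
\[
N\,\E_z[t(\Phi)-t(\Phi')]\ge Y-\iota\cE,\qquad Y:=N\,\E_z\tr\big(\bar H(\Pi+R)\big),
\]
where $\bar H(z)=\int_0^1H(\mu,V'+s(V-V'))\,ds\succeq\Id/\iota$. We bound $Y$ from below in two ways.

\textit{Step 1: $Y$ is almost non-negative.} Let $\alpha(z)=\min\{1,C\|\bar H-H_\star\|\}$, with $C$ so large that $\bar H\succeq(1-\alpha)H_\star$. Then $\|\bar H-H_\star\|\le C\alpha$, and $\E_z\alpha^2\le\iota/\sqrt N$ by \eqref{eq:apriori}. By \eqref{eq:anchor}, $\tr(H_\star(\Pi+R))\ge-Cu/N$ at every $z$. Since $\Pi\succeq0$,
\[
\tr\big(\bar H(\Pi+R)\big)\ge(1-\alpha)\tr\big(H_\star(\Pi+R)\big)+\tr\big((\bar H-(1-\alpha)H_\star)R\big)\ge-Cu/N-C\alpha\|R\| .
\]
By \eqref{eq:dV} and Cauchy--Schwarz, $Y\ge-\iota(u_0+N^{1/4}\sqrt{ku_0})\ge-\iota\cE$.

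\textit{Step 2: $Y$ and $k$ cannot both be small.} If $k\le1$, then \eqref{eq:dV} and \eqref{eq:Pi} give $Y\ge a/\iota-\iota\sqrt{ka}-\iota a/N$. By the arithmetic--geometric mean inequality, $a\le\iota(Y_++k)$. So, whether or not $k\le1$,
\begin{equation}\label{eq:strict}
Y_++k\ge\min\{1,a\}/\iota .
\end{equation}

\textbf{Part 6: Conclusion.} By Step~1, $Y\ge Y_+-\iota\cE$. Substituting Parts 4 and 5 in \eqref{eq:compare} gives $\mathcal V-\mathcal V'\le-Y_+-k+\iota\cE$. Using the same mean inequality and then $a\le N^{1/2-\delta}$,
\[
\iota\cE\le k/2+\iota a/\sqrt N\le k/2+\iota N^{-\delta}\min\{1,a\}.
\]
By \eqref{eq:strict} and $\iota=N^{o(1)}$, it follows that $\mathcal V-\mathcal V'\le-\min\{1,a\}/\iota$. Since $a\ge Nu/2$ and $\mathcal V'\le\cL^0_\MF$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Proof That the Structured Bound Has the Same Threshold}\label{apx:st}

\begin{proof}[Proof of Thm.~\ref{thm:st}]
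For (a), it suffices to bound the value of a competitive fit.

\textbf{Part 1: The mutual information is small.} Whiten $U$, so that $p(U)=\cN(0,\Id)$, and write $q(U\mid Z)=\cN(\bar U_Z,\Sigma_Z)$. For each $Z$, the data term is continuous and non-positive, and the divergence from $p(U)$ is coercive. We may therefore assume that $(\bar U_Z,\Sigma_Z)$ is a measurably chosen maximizer. Stationarity in $\Sigma_Z$ reads
\[
\Sigma_Z^{-1}=\Id+2\sum_i\partial_vg\;\psi_i\psi_i^\intercal,
\]
where the vector $\psi_i$ is the prior covariance between $U$ and survey $i$'s logit. Its squared norm is at most the prior variance of that logit, so it is bounded. By \eqref{eq:g}, $\Id\preceq\Sigma_Z^{-1}\preceq(1+CN)\Id$. By \eqref{eq:quad} and Lemma~\ref{lem:conc}(a), $\E|\bar U_Z|^2\le\E_Q|U|^2\le CM\log N$. Thus
\[
\cI\le\E_{q(Z)}\KL[q(U\mid Z)\|p(U)]\le\tfrac12\E|\bar U_Z|^2+\tfrac M2\log(1+CN)\le CM\log N=N^{o(1)} .
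\]

\textbf{Part 2: The divergence term.} Lemma~\ref{lem:conc}(b) now gives $\E_ze_\pi\le\kappa:=CM\log N/N$. Choose any anchor with $e_\pi(z_0)\le\kappa$. Lemma~\ref{lem:price} and $u_0\ge u/2$ give
\[
\cK\ge\tfrac d2\log N+\tfrac d2\log^+(Nu)-o(\log N).
\]

\textbf{Part 3: The data term.} By Lemma~\ref{lem:lik}(c), $L(G_\beta)\le B+O_P(\lambda)$ for every path. If $u\le N^{-1/2-\delta}$, then by \eqref{eq:event} the set $A$ of Lemma~\ref{lem:near} has $Q(A^c)\le CN^{-\delta/2}\log N$. In that case $\E_QL(G_\beta)\le B-\Delta+O_P(\lambda)$. Combining these bounds with Part~2, Lemma~\ref{lem:conc}(a) and Prop.~\ref{prop:zero} proves (a).

\textbf{Part 4: Consequences.} A global maximizer has $\GAIN_\ST\ge0$. Under the hypothesis of (b), apply (a) with $\varepsilon/4$ in place of $\delta$. This first excludes $u>N^{-1/2-\varepsilon/4}$, and then gives $\log^+(Nu)=o_P(\log N)$, which proves (b). For (c), the upper bound follows from (a) because $\delta$ is arbitrary. The lower bound follows from Lemma~\ref{lem:build} and $\Theta_0\subset\Theta$. Each bound transfers to the other objective by $\cL_\MF\le\cL_\ST$ and Prop.~\ref{prop:zero}.
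\end{proof}

\end{document}
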